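\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Comment}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cm}{{\bf C}}
\newcommand{\Qm}{{\bf Q}}
\newcommand{\Id}{{\bf I}}
\newcommand{\tv}{{\bf t}}
\newcommand{\wv}{{\bf w}}
\newcommand{\uv}{{\bf u}}
\newcommand{\LF}{{\bf L}^{\bf F}}
\newcommand{\Rt}{\tilde R}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\lev}{lev}

\title{Fundamental Limits on the Convergence Speed of LMS Filters with Cyclostationary Input Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the input power of a least mean-square (LMS) filter varies periodically, the filter can be mean-square stable although it is unstable at some phases of the period. We determine what this freedom is worth, for every input covariance $\Cm$ and for a broad class of non-Gaussian inputs. The largest factor $G$ by which periodic power, or equivalently a periodic step-size, can shorten the time constant of the best tuned stationary filter satisfies $1+\log G\asymp 1+W(\Cm)$, where
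\[
W(\Cm)=\int_{1/\lambda_{\max}}^{1/\lambda_{\min}}\frac{ds}{s\sqrt{1+s\Tr(\Cm e^{-s\Cm})}} .
\]
The implied constants depend neither on the filter length nor on the spectrum. An explicit power profile attains this order. For compound Gaussian inputs the converse holds for all step-size rules based on the past, including rules that know the true coefficients error. Consequently, on power-law spectra no such rule gains more than a constant factor, while an unbounded gain is available on all spectra of length $M$ and spread $\kappa$ exactly when $M=o(\log^3\kappa)$. We also show that a stability threshold need not exist: even for white Gaussian inputs, stable and unstable step-sizes can alternate in any prescribed pattern.
\end{abstract}

\section{Introduction}
The main weakness of the least mean-square (LMS) algorithm is its slow convergence on colored inputs. For independent wide-sense stationary (WSS) Gaussian input vectors with covariance $\Cm$, mean-square stability confines the step-size to an interval whose length is of order $1/\Tr\Cm$. The slowest mode then needs about $\Tr\Cm/\lambda_{\min}(\Cm)$ samples to decay \cite{Widrow:76,Feuer:85}. In communications the input is often wide-sense cyclostationary (WSCS), and in the most common model its power varies periodically \cite{Bershad:14}.

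Shlezinger and Todros \cite{ST} analyzed the LMS filter for non-Gaussian WSCS signals. They showed that mean-square stability is decided by the spectral radius of a product of matrices, one for each phase of the period \cite[Thm.~2]{ST}. Since the step-size region is hard to extract from this product, they also gave an explicit sufficient condition \cite[Cor.~3]{ST}, which makes each factor stable by itself. In their examples with periodically modulated power they located the largest stable step-size by a grid search. This leaves open what lies between the two conditions. What does the full stability region look like, and can a filter that is unstable during part of the period converge essentially faster than any stationary one?

Periodic input power acts on the coefficients error as a periodic step-size does, so the second question is related to long-step methods in optimization. With exact gradients, cyclic Chebyshev steps reduce the dependence on the eigenvalue spread $\kappa$ to $\sqrt\kappa$, as momentum does \cite{Young:53}. Stable fractal orderings of these steps are studied in \cite{Agarwal:21}. Recursive schedules also accelerate gradient descent on convex functions \cite{Altschuler:25}, and lower bounds for that setting appear in \cite{Ma:26,Jung:26}. The works \cite{Bai:25,Bai:26} treat gradient noise of bounded variance. In the LMS filter the gradient noise is proportional to the current error, so a long step spreads the error over all the modes. The closest result known to us is due to Kelner {\em et al.} \cite[Thm.~1.8]{Kelner:22}. When the eigenvalues lie in a few bands with spreads $\kappa_i$, their interleaving of long and short mini-batch steps uses $M\prod_i\tilde O(\kappa_i^2)$ samples in dimension $M$. Their lower bound concerns exact gradients. These works do not determine the best rate for a given covariance with one sample per update.

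{\bf {\slshape Main Contributions}:}
We characterize the best speed-up for {\em every} covariance matrix, up to constants in its logarithm, by one spectral integral $W(\Cm)$ (Thm.~\ref{thm:main}). No gap, band structure or regularity of the spectrum is assumed. The governing quantity is the local density of the eigenvalues on a logarithmic axis, and two inputs with the same length and spread can behave very differently. Achievability is shown by an explicit profile, whose steady-state mean-squared error (MSE) at one phase of each period is within a factor $10/9$ of the minimum (Thm.~\ref{thm:steady}). For compound Gaussian inputs, the converse extends to arbitrary textures and to step-sizes chosen with full knowledge of the past and of the unknown system (Thm.~\ref{thm:causal}). In particular, on power-law spectra a constant step-size is optimal up to a constant factor, and step-size control cannot replace momentum. Finally, we show that the stability region of \cite[Thm.~2]{ST} can separate any two disjoint compact sets of step-sizes (Prop.~\ref{pro:windows}).

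Section~\ref{sec:pre} sets up the model. Section~\ref{sec:perf} states the results, Section~\ref{sec:eval} evaluates them for common distributions and spectra, and Section~\ref{sec:conc} concludes. All proofs are collected in the Appendix.

\section{Preliminaries and Problem Formulation}
\label{sec:pre}
\subsection{Notations}
Vectors and matrices are set in boldface. We write $(\cdot)^H$ for the Hermitian transpose, $\otimes$ for the Kronecker product, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the positive semi-definite order. The zero-mean proper-complex Gaussian law with covariance $\Cm$ is $\mathcal{CN}({\bf 0},\Cm)$. Logarithms are natural, and $\log^-x\triangleq\max(0,-\log x)$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. An {\em octave} is an interval $(2^l,2^{l+1}]$ with integer $l$.

\subsection{Inputs with Cyclostationary Power}
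We consider $M\times1$ inputs of the form
\begin{equation}
{\bf x}[n]=a[n]\,\tv[n],
\label{eq:input}
\end{equation}
where $a[n]>0$ is deterministic with period $N_0$. We assume the following.
\begin{enumerate}[label={\bf{\em AS\arabic*}}]
\item\label{as1} The vectors $\tv[n]$ are i.i.d., zero-mean and proper-complex. Their covariance $\Cm$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_M>0$, and $\kappa\triangleq\lambda_1/\lambda_M$.
\item\label{as2} There are constants $0<\alpha\le1\le\beta$ such that, for all $\Qm\succeq{\bf 0}$,
\[
\Cm\Qm\Cm+\alpha\Tr(\Cm\Qm)\,\Cm\;\preceq\;\E\{\tv\tv^H\Qm\tv\tv^H\}\;\preceq\;\beta\Tr(\Cm\Qm)\,\Cm .
\]
\end{enumerate}
Condition \ref{as2} is the fourth-moment assumption of \cite{Zou:21}. Gaussian inputs satisfy it with $\alpha=1$ and $\beta=2$. Subsection~\ref{sub:dist} verifies it for the two non-Gaussian families of \cite{ST}. Both inputs of \cite[Sec.~V-A]{ST} have the form \eqref{eq:input} and satisfy \ref{as1}--\ref{as2}. Throughout, coordinates are taken in an eigenbasis of $\Cm$.

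\subsection{Problem Formulation}
The LMS filter estimates a signal $d[n]$ using the recursion
\[
{\bf h}[n+1]={\bf h}[n]+\mu\,{\bf x}[n]\big(d[n]-{\bf h}^H[n]{\bf x}[n]\big)^* .
\]
For any $d[n]$, the difference $\wv[n]$ between two runs with different deterministic initial guesses obeys
\begin{equation}
\wv[n+1]=\big(\Id-\eta[n]\tv[n]\tv^H[n]\big)\wv[n],\qquad \eta[n]\triangleq\mu a^2[n].
\label{eq:homog}
\end{equation}
In noiseless identification of a time-invariant system, \eqref{eq:homog} also describes the coefficients error. We call the periodic sequence $\eta[n]$ the {\em profile}. Following \cite{ST}, let
\[
{\bf F}[n]\triangleq\E\big\{(\Id-\eta[n]\tv\tv^H)^T\otimes(\Id-\eta[n]\tv\tv^H)\big\},\qquad \LF\triangleq{\bf F}[N_0-1]\cdots{\bf F}[0].
\]
The matrix ${\bf F}[n]$ propagates the vectorized $\E\{\wv[n]\wv^H[n]\}$. The matrices $\wv\wv^H$ span all $M\times M$ matrices, so $\rho(\LF)$ is the growth factor per period of $\E\{\|\wv[n]\|^2\}$ for the worst $\wv[0]$. In line with \cite[Thm.~2]{ST}, we call the filter mean-square stable if $\rho(\LF)<1$.

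\begin{definition}[Time constants and speed-up]
The time constant of a profile is $T\triangleq-N_0/\log\rho(\LF)$ if $\rho(\LF)<1$, and $T\triangleq\infty$ otherwise. Its infimum over constant profiles is $T_{\rm wss}$, and its infimum over all profiles of all periods is $T_*$. The {\em speed-up} is $G\triangleq T_{\rm wss}/T_*\ge1$.
\end{definition}
Our aim is to determine $G$. We use the reference value $T_0\triangleq\Tr\Cm/\lambda_M$.

\section{LMS Convergence Analysis}
\label{sec:perf}
\subsection{The Stability Region}
Let $K_i[n]\triangleq\E\{|w_i[n]|^2\}$ and $L[n]\triangleq\sum_i\lambda_iK_i[n]$, and put $A_\alpha\triangleq4+2\log(5/\alpha)$.

\begin{lemma}[Modal variance relation]
\label{lem:modal}
With $\eta=\eta[n]$,
\begin{equation}
(1-\eta\lambda_i)^2K_i[n]+\alpha\eta^2\lambda_iL[n]\;\le\; K_i[n+1]\;\le\;(1-2\eta\lambda_i)K_i[n]+\beta\eta^2\lambda_iL[n].
\label{eq:modal}
\end{equation}
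If $K_i[n]>0$ and $q_i\triangleq\lambda_iK_i[n]/L[n]$, then
\begin{equation}
\log\frac{K_i[n+1]}{K_i[n]}\ge\alpha\log\Big(1+\frac{\eta^2\lambda_i^2}{q_i}\Big)-A_\alpha\min(1,\eta\lambda_i).
\label{eq:drift}
\end{equation}
\noindent[See Appendix~\ref{app:modal}]
\end{lemma}

The explicit condition in \cite[Cor.~3]{ST} enforces $\rho({\bf F}[n])<1$ at every phase. In that regime the classical time constant cannot be improved in order.

\begin{proposition}[Profiles that are stable at every phase]
\label{pro:frozen}
It holds that $T_{\rm wss}\le\beta T_0$. Every profile with $\rho({\bf F}[n])<1$ for all $n$ has $T\ge\alpha T_0/(2A_\alpha)$. In particular, $T_{\rm wss}\asymp T_0$.

\noindent[See Appendix~\ref{app:modal}]
\end{proposition}

Outside that regime, the stability region can have almost any shape.

\begin{proposition}[Absence of a stability threshold]
\label{pro:windows}
Let $\Cm=\Id$ and $\E\{\|\tv\|^2\tv\tv^H\}=b\,\Id$ with $b>1$; for white Gaussian inputs, $b=M+1$. For any disjoint compact sets $\mathcal S,\mathcal U\subset(0,\infty)$ there is a periodic amplitude $a[n]$ such that $\rho(\LF)<1$ for all $\mu\in\mathcal S$ and $\rho(\LF)>1$ for all $\mu\in\mathcal U$.

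\noindent[See Appendix~\ref{app:windows}]
\end{proposition}

Thus reducing the step-size can destabilize a stable filter, and the number of stable intervals is unbounded.

\subsection{The Optimal Time Constant}
Define
\begin{equation}
R(s)\triangleq\Tr(\Cm e^{-s\Cm})=\sum_i\lambda_ie^{-s\lambda_i},\qquad
W=W(\Cm)\triangleq\int_{1/\lambda_1}^{1/\lambda_M}\frac{ds}{s\sqrt{1+sR(s)}} .
\label{eq:W}
\end{equation}
The quantity $sR(s)$ is a smoothed count of the eigenvalues of size about $1/s$. Our main result is the following.

\begin{theorem}[Optimal time constant]
\label{thm:main}
There are positive constants $c_1,c_2$ depending only on $\alpha$, and $c_3,c_4$ depending only on $\beta$, such that for every $M$ and every input satisfying \ref{as1}--\ref{as2},
\begin{equation}
c_1\,\frac{\Tr\Cm}{\lambda_M}\,e^{-c_2W(\Cm)}\;\le\;T_*\;\le\;c_3\,\frac{\Tr\Cm}{\lambda_M}\,e^{-c_4W(\Cm)} .
\label{eq:main}
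\end{equation}
Consequently $1+\log G\asymp1+W(\Cm)$, with constants depending only on $\alpha$ and $\beta$.

\noindent[See Appendices~\ref{app:lower} and~\ref{app:upper}]
\end{theorem}

The upper bound is attained by a profile built in three steps.

{\em 1) Scales:} Let $\Rt(s)\triangleq R(s)+1/s$ and $u_1\triangleq1/\lambda_1$. As long as $u_j\le1/\lambda_M$, let $s_j$ be a minimizer of $s^2\Rt(s)$ on $[u_j,1/\lambda_M]$, and define $u_{j+1}$ by $\Rt(u_{j+1})=\Rt(s_j)/256$. Since $\Rt$ decreases strictly to zero, this yields finitely many scales $s_1<\dots<s_J$, with $J\ge1$.

{\em 2) Steps:} With $\delta\triangleq(2000\beta)^{-1/2}$ and $\vartheta_j\triangleq(s_j\Rt(s_j))^{-1/2}\le1$, set
\begin{equation}
\eta_0\triangleq\delta^2/\Tr\Cm,\qquad\eta_j\triangleq\delta\vartheta_js_j,\quad1\le j\le J .
\label{eq:steps}
\end{equation}
We call $\eta_j$ a step of {\em level} $j$.

{\em 3) Ordering:} For a finite word $X$ of steps, let $|X|$ be the sum of its entries and $X^n$ its $n$-fold repetition. Put $X_0\triangleq(\eta_0)$ and
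\begin{equation}
X_j\triangleq X_{j-1}^{n_{j,j}}\cdots X_1^{n_{j,2}}X_0^{n_{j,1}}\;(\eta_j)\;X_0^{n_{j,1}}X_1^{n_{j,2}}\cdots X_{j-1}^{n_{j,j}},
\label{eq:word}
\end{equation}
where $n_{j,l}\triangleq\lceil D_{j,l}/|X_{l-1}|\rceil$ and $D_{j,l}\triangleq72\,s_{\lfloor(j+l)/2\rfloor}$ for $1\le l\le j$. The profile repeats $X_J$, with the time origin placed at its single step of level $J$.

\begin{remark}
The profile depends on the input only through $\beta$ and the eigenvalues of $\Cm$. Its period is at most $720$ times the right hand side of \eqref{eq:main}. Nesting long steps among shorter ones goes back to the schedules in \cite{Agarwal:21,Altschuler:25,Kelner:22}. The feature needed here is the graded approach to each long step: steps of level $l$ are kept away from a step of level $j$ by the scale halfway between the two. This makes the gradient noise of all the levels summable, however many levels there are.
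\end{remark}

\subsection{Causal Step-Size Rules and Steady-State MSE}
One may hope to do better by choosing the step-size from the data, or by exploiting a random texture. For compound Gaussian inputs ${\bf x}[n]=\sqrt{\tau[n]}\,{\bf y}[n]$ and step-sizes $\mu[n]$, both options amount to a random $\eta[n]=\mu[n]\tau[n]$.

\begin{theorem}[Converse for causal rules]
\label{thm:causal}
Let $\{\mathcal G_n\}$ be a filtration. Let $\eta[n]\ge0$ be $\mathcal G_n$-measurable, and let ${\bf y}[n]\sim\mathcal{CN}({\bf 0},\Cm)$ be $\mathcal G_{n+1}$-measurable and independent of $\mathcal G_n$. Let $\wv[n+1]=(\Id-\eta[n]{\bf y}[n]{\bf y}^H[n])\wv[n]$, with $\wv[0]$ deterministic. There are absolute constants $c_5,c_6>0$ such that, for all $n\ge0$ and $\gamma>0$,
\[
\big(\E\{\|\wv[n]\|^{2\gamma}\}\big)^{1/\gamma}\ge\frac{\min_i|w_i[0]|^2}{\kappa}\,\exp\Big(-\frac{n}{c_5T_0e^{-c_6W}}\Big).
\]
\noindent[See Appendix~\ref{app:causal}]
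\end{theorem}

The rule may use all past samples, the current texture, and the error vector $\wv[n]$ itself. Only the current speckle ${\bf y}[n]$ is hidden from it. The bound holds for arbitrarily small $\gamma$, so it is not specific to the mean-square criterion.

Next we return to the profile \eqref{eq:word} and add measurement noise. The steady-state MSE is then a periodic sequence $\xi[k]$ \cite[Thm.~3]{ST}.

\begin{theorem}[Steady-state MSE]
\label{thm:steady}
Let $d[n]={\bf h}_o^H{\bf x}[n]+v[n]$, where the $v[n]$ are zero-mean, mutually independent, and independent of the input, with variance $\sigma_v^2[n]\le\sigma^2a^2[n]$. For the profile \eqref{eq:word},
\[
\xi[0]\le\sigma_v^2[0]+\tfrac19\sigma^2a^2[0].
\]
In particular, if $\sigma_v^2[n]/a^2[n]$ is constant, then $\xi[0]\le\frac{10}9\sigma_v^2[0]$.

\noindent[See Appendix~\ref{app:steady}]
\end{theorem}

\subsection{Discussion}
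The square root in \eqref{eq:W} has an informal explanation. Suppose that $m$ eigenvalues have size about $\lambda$. Repeated steps must be of order $1/(m\lambda)$ or less for these modes to remain stable. An isolated step multiplies their error by about $1+m\eta^2\lambda^2$, so it may be as long as $1/(\sqrt m\lambda)$. The modes recover once the subsequent steps add up to $1/\lambda$. Hence a fraction $1/\sqrt m$ of the progress on this scale can be made by single samples. The savings on different scales multiply, and Thm.~\ref{thm:main} shows that no other arrangement is essentially better.

The results have the following limits. Thm.~\ref{thm:main} determines $T_*$ up to a constant factor when $W$ is bounded. In general it determines the order of $1+\log G$, and not its leading constant. The constants were chosen to keep the proofs short, so \eqref{eq:word} is not a tuned design. At phases other than the one in Thm.~\ref{thm:steady} the MSE can be large, and the coefficients should be read out once per period. Finally, the input vectors are independent and their covariance varies only by a scalar factor. Tapped delay lines and rotating eigenvectors are not covered.

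\section{Evaluation of the Bounds for Common Input Models}
\label{sec:eval}
\subsection{Compound Gaussian and Gaussian Mixture Inputs}
\label{sub:dist}
For $\tv\sim\mathcal{CN}({\bf 0},\Cm)$, the expectation in \ref{as2} equals $\Cm\Qm\Cm+\Tr(\Cm\Qm)\Cm$. Moreover, $\Cm\Qm\Cm\preceq\Tr(\Cm\Qm)\Cm$. For a compound Gaussian vector whose texture is normalized to $\E\{\tau\}=1$, the expectation is multiplied by $\E\{\tau^2\}\ge1$. Hence \ref{as2} holds with $\alpha=1$ and $\beta=2\E\{\tau^2\}$.

For a mixture of the laws $\mathcal{CN}({\bf 0},\Cm_m)$ with weights $\gamma_m$, the expectation is $\sum_m\gamma_m(\Cm_m\Qm\Cm_m+\Tr(\Cm_m\Qm)\Cm_m)$, and
\[
\sum_m\gamma_m\Cm_m\Qm\Cm_m-\Cm\Qm\Cm=\sum_m\gamma_m(\Cm_m-\Cm)\Qm(\Cm_m-\Cm)\succeq{\bf 0}.
\]
If $r_1\Cm\preceq\Cm_m\preceq r_2\Cm$ for all $m$, with $r_1>0$, then \ref{as2} holds with $\alpha=r_1$ and $\beta=2r_2$.

\subsection{Eigenvalue Distributions}
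In this subsection $\alpha$ and $\beta$ are fixed.

\begin{corollary}[Power-law spectra]
\label{cor:power}
Let $p>0$, $r\ge1$, and $i^{-p}/r\le\lambda_i\le r\,i^{-p}$ for all $i$. Then $W$ and $G$ are bounded uniformly in $M$.

\noindent[See Appendix~\ref{app:cor}]
\end{corollary}

For Gaussian inputs with $p>1$, every rule covered by Thm.~\ref{thm:causal} therefore has a time constant of order at least $M^p$. The momentum method of \cite{Jain:18}, analyzed there for real inputs, attains the order $\sqrt{MT_0}\asymp M^{(p+1)/2}$. The equivalence between momentum and cyclic step-sizes, which holds for exact gradients, thus fails for the LMS filter by a polynomial factor.

\begin{corollary}[Critical decay]
\label{cor:stretched}
Let $\lambda_i=\exp(-i^{1/d})$ with $d\ge1$ fixed. As $M\to\infty$, the speed-up $G$ stays bounded if and only if $d>3$. Moreover, $\log G\asymp\log M$ for $d=3$, and $\log G\asymp M^{(3-d)/(2d)}$ for $d<3$.

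\noindent[See Appendix~\ref{app:cor}]
\end{corollary}

\begin{corollary}[Least favorable spectrum]
\label{cor:worst}
Let $M\ge2$, $\kappa>1$, and $\Omega\triangleq(\log\kappa)^{3/2}/\sqrt{M+\log\kappa}$. Every covariance of size $M$ and spread $\kappa$ has $W\ge\Omega$. For Gaussian inputs, the supremum of $T_*$ over these covariances satisfies
\[
c^{-1}M\kappa\,e^{-c\,\Omega}\le\sup T_*\le c\,M\kappa\,e^{-\Omega/c}
\]
with an absolute constant $c$. The infimum of $G$ over these covariances tends to infinity if and only if $M/\log^3\kappa\to0$.

\noindent[See Appendix~\ref{app:cor}]
\end{corollary}

\section{Conclusions}
\label{sec:conc}
With cyclostationary input power, the stability region of the LMS filter need not be an interval, and it can contain filters that are much faster than any stationary one. The integral $W(\Cm)$ decides, for each covariance, whether this happens and to what extent. For Gaussian inputs, feedback from the past cannot improve on a fixed periodic profile beyond the constants in this law. The leading constant, and the corresponding law for inputs with periodically varying eigenvectors, remain open.

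\appendices

\section{Proof of Lemma~\ref{lem:modal} and Proposition~\ref{pro:frozen}}
\label{app:modal}
By \ref{as1}, the matrix ${\bf K}=\E\{\wv[n]\wv^H[n]\}$ is mapped in one step to
\[
{\bf K}-\eta(\Cm{\bf K}+{\bf K}\Cm)+\eta^2\E\{\tv\tv^H{\bf K}\tv\tv^H\}.
\]
Applying \ref{as2} and taking diagonal entries gives \eqref{eq:modal}.

Put $u=\eta\lambda_i$ and $z=u^2/q_i\ge u^2$. By \eqref{eq:modal}, the ratio in \eqref{eq:drift} is at least $(1-u)^2+\alpha z$. If $u\le1/2$, this is at least $(1-u)^2(1+\alpha z)\ge e^{-4u}(1+z)^\alpha$. If $u>1/2$, then $z>1/4$, and it is at least $\alpha(1+z)/5$. Both cases give \eqref{eq:drift}.

For $\eta=1/(\beta\Tr\Cm)$, summing the upper bound in \eqref{eq:modal} gives
\[
\sum_iK_i[n+1]\le\sum_iK_i[n]-\eta L[n]\le(1-\eta\lambda_M)\sum_iK_i[n].
\]
Hence $T_{\rm wss}\le\beta T_0$. For $\eta\ge2/(\alpha\Tr\Cm)$, summing the lower bound shows that $\sum_iK_i$ cannot decrease. So $\rho({\bf F}[n])<1$ forces $\eta[n]<2/(\alpha\Tr\Cm)$. By \eqref{eq:drift}, $\log K_M$ then decreases by at most $2A_\alpha/(\alpha T_0)$ per step.\qed

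\section{Proof of Proposition~\ref{pro:windows}}
\label{app:windows}
Each step multiplies $\E\{\|\wv[n]\|^2\}$ by $1-2\eta[n]+b\eta^2[n]$. Therefore
\[
\log\rho(\LF)=\sum_{k=0}^{N_0-1}f(\mu a^2[k]),\qquad f(u)\triangleq\log(1-2u+bu^2)=2\,{\rm Re}\log(1+zu),
\]
where $|z|=\sqrt b$ and $\psi\triangleq\arg z\in(\pi/2,\pi)$ satisfies $\cos\psi=-1/\sqrt b$. For $0<\gamma<1$ and $|\arg z|<\pi$, we have the classical integral
\[
\int_0^\infty\log(1+zu)\,u^{-\gamma-1}du=\frac{\pi z^\gamma}{\gamma\sin\pi\gamma}.
\]
With $\gamma=\pi/(2\psi)$, it gives $\int_0^\infty f(u)u^{-\gamma-1}du=0$, and this integral converges absolutely.

Let $\mathcal K=\mathcal S\cup\mathcal U$. We claim that the convex cone generated by the functions $\mu\mapsto f(\mu p)$, $p>0$, is dense in the real continuous functions on $\mathcal K$. Otherwise, the Hahn--Banach theorem yields a non-zero finite signed measure $\nu$ on $\mathcal K$ such that $g(p)\triangleq\int f(\mu p)\,\nu(d\mu)\ge0$ for all $p>0$. By Fubini's theorem, $\int_0^\infty g(p)p^{-\gamma-1}dp=0$. Since $g$ is continuous, $g\equiv0$.

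Expanding $g$ at $p=0$ gives $\cos(n\psi)\int\mu^n\nu(d\mu)=0$ for all $n\ge1$. There is an $N$ such that $\cos(n\psi)\neq0$ for all multiples $n$ of $N$: take $N=2N'$ if $\cos(N'\psi)=0$ for some $N'\ge1$, and $N=1$ otherwise. The functions $\mu^{N},\mu^{2N},\dots$ span a dense subspace by the Stone--Weierstrass theorem. So $\nu=0$, a contradiction.

Hence a finite combination $\sum_kr_kf(\mu p_k)$ with positive rational $r_k$ is within $1/2$ of $-1$ on $\mathcal S$ and of $+1$ on $\mathcal U$. Multiply the $r_k$ by a common denominator, and let $a^2[n]$ take the value $p_k$ that many times per period.\qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}
\label{app:lower}
We construct a weighted geometric mean of the modal errors that no step can reduce quickly. Its role is similar to that of the logarithmic potential in lower bounds for exact gradients, as in \cite[Sec.~4]{Kelner:22}. Here the modes are coupled through the shares $q_i$, and the weights must work for all of their values. The set $\mathcal I$ below is needed only for Thm.~\ref{thm:causal}.

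\begin{lemma}
\label{lem:pot}
Fix $0<b\le1\le A$. Let $\mathcal I$ be a set of indices such that each octave contains $\lambda_i$ for at most two indices $i\notin\mathcal I$. There are weights $p_i\ge0$ with
\[
P\triangleq\sum_ip_i\ge c\,T_0e^{-c'W},
\]
where $c,c'>0$ depend only on $A$ and $b$, with the following property. If $\eta\ge0$, $q_i>0$, $\sum_iq_i\le1$, and
\begin{equation}
\Delta_i\ge b\,{\bf 1}\{i\in\mathcal I\}\log\Big(1+\frac{\eta^2\lambda_i^2}{q_i}\Big)-A\min(1,\eta\lambda_i)\quad\text{for all }i,
\label{eq:Delta}
\end{equation}
then $\sum_ip_i\Delta_i\ge-1$.
\end{lemma}

\begin{proof}
Put $B=Ae^{2A/b}$, $\theta_*=\sqrt{b/(36B)}$, and $\theta(s)=(sR(s))^{-1/2}$.

{\em Step 1: a scalar inequality.} For $v\ge0$ and $y>0$,
\begin{equation}
\tfrac b2\log(1+v^2/y)-A\min(1,v)\ge-By .
\label{eq:scalar}
\end{equation}
By monotonicity it suffices to consider $v\le1$. If $Av\le By$, the claim is clear. Otherwise $v/y>e^{2A/b}$, and concavity gives $\log(1+v^2/y)\ge v\log(1+e^{2A/b})\ge2Av/b$.

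{\em Step 2: a single scale.} Suppose that $\theta=\theta(s)\le\theta_*$, so that $sR(s)\ge36$. Since $ue^{-u}\le\min(u,1/u)$, summing over the octaves gives $\sum_{i\notin\mathcal I}s\lambda_ie^{-s\lambda_i}\le10$. Thus $R_{\mathcal I}\triangleq\sum_{i\in\mathcal I}\lambda_ie^{-s\lambda_i}\ge R(s)/2$. Define a probability vector on $\mathcal I$ and a linear form by
\[
\pi_i=\frac{\lambda_ie^{-s\lambda_i}}{R_{\mathcal I}},\qquad S_s=\sum_{i\in\mathcal I}\frac{\pi_i}{\lambda_i}\Delta_i .
\]
We claim that
\begin{equation}
S_s\ge-A\eta\ \text{ for all }\eta,\qquad S_s\ge bs/12\ \text{ if }\eta^2R(s)\ge s .
\label{eq:cover}
\end{equation}
The first bound is immediate from \eqref{eq:Delta}. For the second, put $u_i=s\lambda_i$ and $Y_i=1+2q_i/\pi_i$. Then $\sum_i\pi_iY_i\le3$ and $q_i\le Y_i\lambda_ie^{-u_i}/R(s)$. Therefore
\[
\frac{\eta^2\lambda_i^2}{q_i}\ge\frac{\eta^2R(s)\lambda_ie^{u_i}}{Y_i}\ge\max\Big(\frac{u_ie^{u_i}}{Y_i},\ \frac{(\eta\lambda_i)^2}{\theta^2u_iY_i}\Big).
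\]
Split the logarithmic term of \eqref{eq:Delta} into two halves. To the first apply $\log(1+ue^u/Y)\ge Y^{-1}\log(1+ue^u)\ge u/Y$, which holds for $Y\ge1$. To the second apply \eqref{eq:scalar}. This gives
\[
\Delta_i\ge\frac{bu_i}{2Y_i}-B\theta^2u_iY_i .
\]
By Jensen's inequality, $\sum_i\pi_i/Y_i\ge1/3$. Hence $S_s\ge s(b/6-3B\theta^2)\ge bs/12$.

{\em Step 3: counting scales.} The function $s\theta(s)=\sqrt{s/R(s)}$ increases strictly from $0$ to $\infty$. Let $s(\eta)$ be its inverse, and write
\[
\hat\theta(\eta)=\theta(s(\eta))=\frac{\eta}{s(\eta)}=\frac{1}{\eta R(s(\eta))}.
\]
Let $\zeta_l=2^l/\Tr\Cm$, and let $\bar l\ge0$ be the least integer with $\zeta_{\bar l}\ge1/\lambda_M$. Then $\zeta_{\bar l}\le2/\lambda_M$. We claim that
\begin{equation}
\sum_{l=1}^{\bar l}\min(1,\hat\theta(\zeta_l))\le2\int_{\zeta_0}^{\zeta_{\bar l}}\min(1,\hat\theta(\eta))\frac{d\eta}\eta\le3W+13 .
\label{eq:count}
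\end{equation}
The first inequality holds because $\hat\theta(\eta)\ge(\eta/\zeta_l)\hat\theta(\zeta_l)$ on $[\zeta_{l-1},\zeta_l]$. For the second, split the integral into three ranges.
\begin{itemize}
\item Where $s(\eta)<1/\lambda_1$, we have $\hat\theta\le e/(\eta\Tr\Cm)$. This range contributes at most $e$.
\item Where $s(\eta)>1/\lambda_M$, we have $\hat\theta\le\eta\lambda_M$. This range contributes at most $2$.
\item On the remaining range, substitute $\eta=s\theta(s)$, so that $d\eta/\eta=ds/s+d\theta/\theta$. Put $\Psi(x)=\int_0^x\min(1,y)\,dy/y\in[0,x]$. The contribution is at most
\[
\int_{1/\lambda_1}^{1/\lambda_M}\min(1,\theta(s))\frac{ds}s+\Psi(\theta(1/\lambda_M))-\Psi(\theta(1/\lambda_1))\le\sqrt2\,W+\sqrt e,
\]
because $sR(s)\ge1/e$ at $s=1/\lambda_M$.
\end{itemize}
Adding the three contributions proves \eqref{eq:count}.

{\em Step 4: the weights.} Let $l_1<\dots<l_r$ be the indices $l\in\{1,\dots,\bar l\}$ with $\hat\theta(\zeta_l)\le\theta_*$, where possibly $r=0$. Set $l_0=0$ and $l_{r+1}=\bar l+1$. Define
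\[
Q_0=\frac1{A\zeta_{l_1}},\qquad\frac{Q_{j-1}}{Q_j}=1+\frac{12A}b\,\frac{\zeta_{l_{j+1}}}{s(\zeta_{l_j})},\quad1\le j\le r .
\]
Let $p_i\ge0$ be the coefficients of the linear form
\[
\sum_ip_i\Delta_i=\sum_{j=1}^r(Q_{j-1}-Q_j)\,S_{s(\zeta_{l_j})}+\frac{Q_r}{\lambda_M}\Delta_M .
\]
Given $\eta$, let $j\in\{1,\dots,r\}$ be the largest index with $\zeta_{l_j}\le\eta$, and let $j=0$ if there is none. The terms with index above $j$, together with the last term, sum to at least $-A\zeta_{l_{j+1}}Q_j$. For $j<r$ this follows from \eqref{eq:cover}, \eqref{eq:Delta} and $\eta<\zeta_{l_{j+1}}$. For $j=r$ it follows from $\Delta_M\ge-A$ and $1/\lambda_M\le\zeta_{l_{r+1}}$.

If $j=0$, this lower bound equals $-1$. If $j\ge1$, then by \eqref{eq:cover} the terms with index below $j$ are non-negative, and the term with index $j$ is at least
\[
(Q_{j-1}-Q_j)\,b\,s(\zeta_{l_j})/12=A\zeta_{l_{j+1}}Q_j .
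\]
So $\sum_ip_i\Delta_i\ge-1$ in all cases.

It remains to bound $P\ge Q_r/\lambda_M$. We have
\[
Q_0=\frac{\Tr\Cm}{2A}\,2^{-(l_1-l_0-1)},\qquad\frac{Q_{j-1}}{Q_j}\le2^{\,l_{j+1}-l_j-1}\Big(1+\frac{24A}b\hat\theta(\zeta_{l_j})\Big).
\]
The sum $\sum_{j=0}^r(l_{j+1}-l_j-1)$ counts the indices $l\in\{1,\dots,\bar l\}$ with $\hat\theta(\zeta_l)>\theta_*$. By \eqref{eq:count},
\[
P\ge\frac{T_0}{2A}\exp\Big(-\max\Big(\frac{24A}b,\frac{\log2}{\theta_*}\Big)(3W+13)\Big).\qedhere
\]
\end{proof}

Apply the lemma with $b=\alpha$, $A=A_\alpha$ and $\mathcal I=\{1,\dots,M\}$, and take $w_i[0]=1$ for all $i$. By \eqref{eq:drift}, all the $K_i[n]$ stay positive, and $\sum_ip_i\log K_i[n]\ge-n$. Hence $\E\{\|\wv[n]\|^2\}\ge\max_iK_i[n]\ge e^{-n/P}$ for every profile, so $T_*\ge P$.\qed

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}
\label{app:upper}
We expand the error as a sum over chains of noise injections, as in Volterra descriptions of stochastic gradient descent \cite{Paquette:21}. We then sum the expansion using a three-point inequality and a smallness condition, a scheme borrowed from the perturbation theory of Schr\"odinger operators \cite{Chung:95}. The exponential kernel does not yield a useful inequality of this kind, so we replace it by a majorant adapted to the scales $s_j$.

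{\em Step 1: the scales.} Write $\Rt_j=\Rt(s_j)$. By construction,
\begin{equation}
\Rt_{j+1}\le\Rt_j/256,\qquad s_j^2\Rt_j\le s_{j+1}^2\Rt_{j+1},\qquad\text{and hence}\quad s_{j+1}\ge16s_j .
\label{eq:scales}
\end{equation}
The integrand in \eqref{eq:W} equals $s^{-3/2}\Rt(s)^{-1/2}$. On $[u_j,s_j]$ we have $s^2\Rt(s)\ge s_j^2\Rt_j$, so this interval contributes at most $2\vartheta_j$. On $[s_j,u_{j+1}]$ we have $\Rt(s)\ge\Rt_j/256$, so this interval contributes at most $32\vartheta_j$. These intervals cover $[1/\lambda_1,1/\lambda_M]$, and therefore
\begin{equation}
W\le34\sum_{j=1}^J\vartheta_j .
\label{eq:Wsum}
\end{equation}

{\em Step 2: the geometry of the profile.} For $1\le l\le j$, let $U_{j,l}=X_0^{n_{j,1}}\cdots X_{l-1}^{n_{j,l}}$. We show by induction that $|X_j|\le720s_j$ for $j\ge1$. We have $|X_0|\le1/\lambda_1\le s_1$. Together with the induction hypothesis and \eqref{eq:scales}, this gives $|X_{l-1}|\le72s_l\le D_{j,l}$ for $l\le j$. Thus
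\begin{equation}
D_{j,l}\le|X_{l-1}^{n_{j,l}}|\le2D_{j,l},\qquad|U_{j,l}|\le2\sum_{l'\le l}D_{j,l'}\le\tfrac{64}{15}D_{j,l},
\label{eq:lengths}
\end{equation}
where we used that each scale occurs at most twice in the sum. It follows that $|X_j|=\eta_j+2|U_{j,j}|\le720s_j$.

Let $\lev(n)$ be the level of the step at time $n$. For $m<n$ define the {\em gap} $g(m,n)=g(n,m)\triangleq\sum_{m<k<n}\eta[k]$. Every step of level $j\ge1$ is the center of a copy of the palindrome $X_j$. For $1\le l\le j$, it is thus flanked by $U_{j,l}$ and its reversal, which contain only levels below $l$. So for $k\ne n$,
\begin{equation}
1\le\lev(k)=l\le\lev(n)=j\quad\Longrightarrow\quad g(k,n)\ge72\,s_{\lfloor(j+l)/2\rfloor}\ge72s_l .
\label{eq:sep}
\end{equation}

Next we count samples. Let $f(X)$ be the fraction of $|X|$ contributed by steps of level $0$. Put $\gamma_j=\eta_j/|X_j|\ge\delta\vartheta_j/720$ and $E_j=\prod_{l=1}^j(1-\gamma_l/5)$, with $E_0=1$. We claim that
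\[
f(U_{j,l})\le E_{l-1},\qquad f(X_j)\le(1-\gamma_j)E_{j-1}.
\]
Use induction on $j$, and for fixed $j$ on $l$. First, $f(U_{j,1})=1$. The word $U_{j,l+1}$ consists of $U_{j,l}$ and of copies of $X_l$, and by \eqref{eq:lengths} these copies make up at least one fifth of $|U_{j,l+1}|$. So $f(U_{j,l+1})\le(1-\gamma_l/5)E_{l-1}=E_l$. Finally, $f(X_j)=(1-\gamma_j)f(U_{j,j})$, which proves the claim.

Each step of positive level is followed by a step of level $0$. By \eqref{eq:Wsum}, the period therefore satisfies
\begin{equation}
N_0\le\frac{2f(X_J)|X_J|}{\eta_0}\le\frac{2|X_J|}{\eta_0}\,e^{-c_4W},\qquad c_4\triangleq\frac\delta{122400}.
\label{eq:N0}
\end{equation}

{\em Step 3: a three-point inequality.} Let $\sigma_i$ be the smallest scale $s_j$ with $s_j\ge1/\lambda_i$, and let $\sigma_i=1/\lambda_i$ if there is none. Put $b_i=\lambda_i\sigma_i\ge1$, and for $s\ge0$ define
\begin{align*}
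\varphi_i(s)&=\Big(1+\frac{\lambda_is}4\Big)^{-2}\Big(1+\frac s{6\sigma_i}\Big)^{-3b_i},\qquad H(s)=\sum_i\lambda_i^2\varphi_i(s),\\
\Gamma(s)&=e\sum_i\lambda_i^2\min\Big(1,\frac{12}{\lambda_is}\Big)^2\min\Big(1,\frac{18\sigma_i}s\Big)^{3b_i}.
\end{align*}
Each $\varphi_i$ is decreasing and log-convex, and hence so is $H$. Also $-\varphi_i'/\varphi_i\le\lambda_i$, so $\varphi_i(s)\ge e^{-\lambda_is}$. The function $\Gamma$ is non-increasing, and $H\le\Gamma/e$.

We claim that if $m<k<n$ and $\lev(k)\le\min(\lev(m),\lev(n))$, then
\begin{equation}
H(g(m,k))\,H(g(k,n))\le H(g(m,n))\,\big[\Gamma(g(m,k))+\Gamma(g(k,n))\big].
\label{eq:3G}
\end{equation}
Let $x\le y$ be the two gaps on the left and let $\eta=\eta[k]$, so that $g(m,n)=x+y+\eta$. Log-convexity and the Cauchy--Schwarz inequality give
\[
\frac{H(x)H(y)}{H(x+y+\eta)}\le\frac{H(x)^2}{H(2x+\eta)}\le\sum_i\lambda_i^2\frac{\varphi_i(x)^2}{\varphi_i(2x+\eta)} .
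\]
We bound each term by the corresponding term of $\Gamma(x)$.
\begin{itemize}
\item If $\lambda_i\eta\le1$, then $\varphi_i(2x+\eta)\ge\varphi_i(2x)/e$. Apply $(1+2u)/(1+u)^2\le\min(1,3/u)$ with $u=\lambda_ix/4$ and with $u=x/(6\sigma_i)$.
\item If $\lambda_i\eta>1$, then $l=\lev(k)\ge1$ and $1/\lambda_i<\eta\le s_l$, so $\sigma_i\le s_l$. By \eqref{eq:sep}, $x\ge72s_l$. Hence $\varphi_i(2x+\eta)\ge\varphi_i(3x)$, and both values of $u$ exceed $3$. Apply $(1+3u)/(1+u)^2\le3/u$.
\end{itemize}
This proves \eqref{eq:3G}.

{\em Step 4: the smallness condition.} Since $\int_0^\infty\lambda^2\min(1,12/(\lambda s))^2ds=24\lambda$ and $24e\le66$, we have $\int_0^\infty\Gamma\le66\Tr\Cm$ and
\[
\int_{36s_j}^\infty\Gamma(s)\,ds\le66\sum_i\lambda_i\min\Big(1,\frac{\sigma_i}{2s_j}\Big)^{3b_i}.
\]
The indices with $\lambda_i<1/s_j$ contribute at most $eR(s_j)$ to the last sum. Every other index has $\sigma_i=s_l$ for some $l\le j$, and its term is at most $\lambda_ie^{-\lambda_is_l}(s_l/s_j)^3$. By \eqref{eq:scales}, the terms with a given $l$ add up to at most $\Rt_l(s_l/s_j)^3\le\Rt_js_l/s_j$. As $e+16/15\le4$, we obtain
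\begin{equation}
\int_{36s_j}^\infty\Gamma(s)\,ds\le264\,\Rt_j .
\label{eq:tail}
\end{equation}

Put $\omega[k]=e\beta\eta^2[k]$. We claim that for every time $n$,
\begin{equation}
\sum_{k<n,\ \lev(k)\le\lev(n)}\omega[k]\,\Gamma(g(k,n))\le\frac18,
\label{eq:kato}
\end{equation}
and that the same bound holds for the sum over $k>n$. The argument is identical for the two sides. Let $j=\lev(n)$.

The gaps from $n$ to successive steps of level $0$ differ by at least $\eta_0$. The contribution of these steps to $\sum\eta^2[k]\Gamma(g(k,n))$ is thus at most
\[
\eta_0^2\Gamma(0)+\eta_0\int_0^\infty\Gamma\le e\delta^4+66\delta^2\le69\delta^2 .
\]
For $1\le l\le j$, put $l'=\lfloor(j+l)/2\rfloor\ge l$. By \eqref{eq:sep}, the gaps $x$ from $n$ to the steps of level $l$ are at least $72s_{l'}$, and they differ from each other by at least $72s_l$. So the intervals $[x-36s_l,x]$ are disjoint and lie in $[36s_{l'},\infty)$. By \eqref{eq:tail} and $\eta_l^2=\delta^2s_l/\Rt_l$, level $l$ contributes at most
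\[
\frac{\delta^2s_l}{\Rt_l}\cdot\frac{264\,\Rt_{l'}}{36s_l}\le8\delta^2\cdot256^{-\lfloor(j-l)/2\rfloor}.
\]
These contributions sum to at most $17\delta^2$. Since $86e\beta\delta^2<1/8$, \eqref{eq:kato} follows.

{\em Step 5: summing the chains.} Give the chain $m<k_1<\dots<k_r<n$ the weight
\[
H(g(m,k_1))\,\omega[k_1]\,H(g(k_1,k_2))\cdots\omega[k_r]\,H(g(k_r,n)),
\]
which is $H(g(m,n))$ when $r=0$. Let $Z(m,n)$ be the total weight of the chains whose interior points all have level at most $\min(\lev(m),\lev(n))$. We claim that
\begin{equation}
Z(m,n)\le2H(g(m,n))\qquad\text{for all }m<n .
\label{eq:Z}
\end{equation}
Split each such chain with $r\ge1$ at its first interior point $k$ of maximal level. The two parts are counted in $Z(m,k)$ and $Z(k,n)$. Hence
\[
Z(m,n)\le H(g(m,n))+\sum_kZ(m,k)\,\omega[k]\,Z(k,n),
\]
where the sum is over $m<k<n$ with $\lev(k)\le\min(\lev(m),\lev(n))$. By induction on $n-m$, and by \eqref{eq:3G} and \eqref{eq:kato}, this sum is at most $4(\frac18+\frac18)H(g(m,n))$. This proves \eqref{eq:Z}.

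{\em Step 6: the decay rate.} Fix $\wv[0]$, and choose $c_0$ such that $K_i[1]\le c_0\lambda_i$ for all $i$. For $n\ge1$, let $\hat K_i[n]=e^{\lambda_Mg(0,n)}K_i[n]$ and $\hat L[n]=\sum_i\lambda_i\hat K_i[n]$. All the steps are at most $1/\lambda_M$. So \eqref{eq:modal} and $1-2u\le e^{-2u}$ give
\[
\hat K_i[n+1]\le e^{-\lambda_i\eta[n]}\hat K_i[n]+\omega[n]\lambda_i\hat L[n].
\]
Unrolling this recursion and using $e^{-\lambda_is}\le\varphi_i(s)$, we get
\[
\hat L[n]\le c_0H(g(0,n))+\sum_{0<k<n}\hat L[k]\,\omega[k]\,H(g(k,n)).
\]
Hence $\hat L[n]$ is at most $c_0$ times the total weight of all the chains from $0$ to $n$. If $n=rN_0$, both endpoints have the top level $J$, and this total equals $Z(0,n)\le2H(0)$. Since $g(0,rN_0)=r|X_J|-\eta_J$,
\[
\lambda_M\E\{\|\wv[rN_0]\|^2\}\le L[rN_0]\le2e\,c_0H(0)\,e^{-r\lambda_M|X_J|}.
\]
Thus $\rho(\LF)\le e^{-\lambda_M|X_J|}$. By \eqref{eq:N0},
\[
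T\le\frac{N_0}{\lambda_M|X_J|}\le4000\beta\,T_0\,e^{-c_4W}.
\]
This is the upper bound in \eqref{eq:main}, with $c_3=4000\beta$. The stated bound on the period follows from \eqref{eq:N0} and $|X_J|\le720/\lambda_M$. Finally, \eqref{eq:main}, Prop.~\ref{pro:frozen} and $G\ge1$ give $1+\log G\asymp1+W$.\qed

\section{Proof of Theorem~\ref{thm:causal}}
\label{app:causal}
We may assume that all $w_i[0]\ne0$. Group the indices into blocks according to the octave of $\lambda_i$. Let $\mathcal I$ be the union of the blocks with at least three elements. Let $V_i[n]$ be the sum of $|w_k[n]|^2/\lambda_k$ over the block of $i$.

Condition on $\mathcal G_n$, so that $\wv=\wv[n]$ and $\eta=\eta[n]$ are fixed. Then $V_i[n+1]$ is a non-negative polynomial in the real and imaginary parts of ${\bf y}[n]$, and it equals $V_i[n]$ at the origin. By induction it is almost surely positive, and its logarithm is conditionally integrable. Put
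\[
\Delta_i=\E\{\log(V_i[n+1]/V_i[n])\mid\mathcal G_n\}.
\]
We verify \eqref{eq:Delta}.

Fix $i$, and let $\mathcal B$ be its block and $m=|\mathcal B|$. Put $\uv=(w_k/\sqrt{\lambda_k})_{k\in\mathcal B}$, $V=\|\uv\|^2$, and $\boldsymbol\Lambda={\rm diag}(\lambda_k)_{k\in\mathcal B}$. Let $L=\wv^H\Cm\wv$ and $q_i=\|\boldsymbol\Lambda\uv\|^2/(mL)$. The $q_i$ of all the indices sum to one, and
\begin{equation}
L/V\ge\lambda_i^2/(4mq_i).
\label{eq:LV}
\end{equation}
With the unit vector ${\bf f}=\Cm^{1/2}\wv/\sqrt L$, write $\Cm^{-1/2}{\bf y}[n]=z\,{\bf f}+{\bf z}_\perp$. Here $z\sim\mathcal{CN}(0,1)$ and ${\bf z}_\perp\sim\mathcal{CN}({\bf 0},\Id-{\bf f}{\bf f}^H)$ are independent. The variable $X=|z|^2$ is standard exponential. Since $\sqrt L\,{\bf f}_{\mathcal B}=\boldsymbol\Lambda\uv$, the update maps $\uv$ to
\[
\uv'=(\Id-\eta X\boldsymbol\Lambda)\uv-\eta\sqrt L\,z^*({\bf z}_\perp)_{\mathcal B}.
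\]

Let $\boldsymbol\Pi$ be an orthogonal projector of rank $\max(m-2,0)$ whose range is orthogonal to $\uv$ and $\boldsymbol\Lambda\uv$. The covariance $\Id-{\bf f}_{\mathcal B}{\bf f}_{\mathcal B}^H$ of $({\bf z}_\perp)_{\mathcal B}$ dominates $\boldsymbol\Pi$. So this vector is distributed as ${\bf g}_1+{\bf g}_2$, where the summands are independent proper Gaussian vectors and ${\bf g}_1\sim\mathcal{CN}({\bf 0},\boldsymbol\Pi)$.

For fixed vectors ${\bf a}$ and ${\bf g}$, the function $\log\|{\bf a}+\zeta{\bf g}\|^2$ is subharmonic in $\zeta\in\mathbb C$. The law of ${\bf g}_2$ is invariant under phase rotations, so deleting ${\bf g}_2$ cannot increase $\E\{\log\|\uv'\|^2\}$. Put $\chi=\|{\bf g}_1\|^2$ and $\nu=\eta\,\uv^H\boldsymbol\Lambda\uv/V\le2\eta\lambda_i$. By the Cauchy--Schwarz inequality, $\|(\Id-\eta X\boldsymbol\Lambda)\uv\|^2\ge(1-\nu X)^2V$. Using also $x+y\ge\min(x,1)(1+y)$ for $x,y\ge0$, we get
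\begin{align}
\Delta_i&\ge\E\big\{\log\big((1-\nu X)^2+\eta^2LX\chi/V\big)\big\}\notag\\
&\ge\E\{\log(1+\eta^2LX\chi/V)\}-2\,\E\{\log^-|1-\nu X|\}.
\label{eq:block}
\end{align}

Consider the last term, and note that $\int\log^-|1-y|\,dy=2$. If $\nu\ge1$, the density of $\nu X$ is at most $1$, so $\E\{\log^-|1-\nu X|\}\le2$. If $\nu<1$, the event $\nu X\le1/2$ contributes at most $2\nu$. On its complement the density is at most $e^{-1/(2\nu)}/\nu\le8\nu$, and the contribution is at most $16\nu$. In all cases, the subtracted term in \eqref{eq:block} is at most $36\min(1,\nu)\le72\min(1,\eta\lambda_i)$.

The first term in \eqref{eq:block} is non-negative. If $m\ge3$, then $\chi$ is a sum of $m-2$ independent standard exponentials, and the Paley--Zygmund inequality gives $\Pr\{\chi\ge m/6\}\ge1/8$. So the event $\{X\ge1,\ \chi\ge m/6\}$ has probability at least $1/(8e)\ge1/22$. By \eqref{eq:LV}, the first term is then at least
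\[
\frac1{22}\log\Big(1+\frac{\eta^2\lambda_i^2}{24q_i}\Big)\ge\frac1{528}\log\Big(1+\frac{\eta^2\lambda_i^2}{q_i}\Big).
\]
Thus \eqref{eq:Delta} holds with $b=1/528$ and $A=72$.

Take the weights of Lemma~\ref{lem:pot}, and put $\Phi[n]=\prod_iV_i[n]^{p_i/P}$. By Jensen's inequality, $\E\{\Phi^\gamma[n+1]\mid\mathcal G_n\}\ge e^{-\gamma/P}\Phi^\gamma[n]$. The theorem follows because $\Phi[n]\le\|\wv[n]\|^2/\lambda_M$ and $\Phi[0]\ge\min_i|w_i[0]|^2/\lambda_1$.\qed

\section{Proof of Theorem~\ref{thm:steady}}
\label{app:steady}
Let $K_i[n]$ and $L[n]$ now refer to the error ${\bf h}_o-{\bf h}[n]$. The MSE equals $a^2[n]L[n]+\sigma_v^2[n]$. The noise adds $\mu^2a^2[n]\sigma_v^2[n]\Cm\preceq\eta^2[n]\sigma^2\Cm$ to the recursion for the error correlation matrix. Since $\rho(\LF)<1$, this recursion has a periodic limit that does not depend on the initial guess. We take ${\bf h}[0]={\bf h}_o$.

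In the notation of Appendix~\ref{app:upper}, the sequence $Y[n]=1+L[n]/\sigma^2$ satisfies
\[
Y[n]\le1+\sum_{0\le k<n}Y[k]\,\omega[k]\,H(g(k,n)).
\]
So $Y[n]$ is at most the sum, over all chains $0\le k_1<\dots<k_r<n$, of $\omega[k_1]H(g(k_1,k_2))\cdots\omega[k_r]H(g(k_r,n))$, where the empty chain counts as $1$. Let $Z_0(n)$ be this sum restricted to chains with levels at most $\lev(n)$. Splitting at the first point of maximal level, and using \eqref{eq:Z}, $H\le\Gamma/e$ and \eqref{eq:kato}, we obtain
\[
Z_0(n)\le1+\sum_{0\le k<n,\ \lev(k)\le\lev(n)}Z_0(k)\,\omega[k]\,Z(k,n)\le1+\frac1{10}\max_{0\le k<n}Z_0(k).
\]
Since $Z_0(0)=1$, induction gives $Z_0(n)\le10/9$. At $n=rN_0$ the restriction on the levels is void, so $L[rN_0]\le\sigma^2/9$.\qed

\section{Proof of Corollaries~\ref{cor:power}--\ref{cor:worst}}
\label{app:cor}
By Thm.~\ref{thm:main} it suffices to estimate $W$ and, for Cor.~\ref{cor:worst}, also $T_0$.

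{\em Cor.~\ref{cor:power}:} Here the constants depend on $p$ and $r$. The range of integration in \eqref{eq:W} lies in $[1/r,rM^p]$. On this range, $n=\min(M,\lceil s^{1/p}\rceil)\asymp s^{1/p}$. There are at least $n/2$ indices $i\in[n/2,n]$, and each of them has $s\lambda_i\asymp1$. So $sR(s)\ge cs^{1/p}$, and $W\le c^{-1/2}\int_{1/r}^\infty s^{-1-1/(2p)}ds<\infty$.

{\em Cor.~\ref{cor:stretched}:} Put $y=\log s\in[1,M^{1/d}]$. The $i$-th term of $sR(s)$ is at most $e^{-|y-i^{1/d}|}$, and $O(l^{d-1})$ indices have $i^{1/d}\in[l,l+1)$. Thus $sR(s)=O(y^{d-1})$. Conversely, at least $y^{d-1}/2$ indices have $i^{1/d}\in(y-1,y]$, and each of them contributes at least a constant. Hence
\[
W\asymp\int_1^{M^{1/d}}y^{-(d-1)/2}\,dy,
\]
which gives all three cases.

{\em Cor.~\ref{cor:worst}:} Put $\ell=\log\kappa$. The measure $ds/s$ has mass $\ell$ on the range of integration, and $\int sR(s)\,ds/s\le M$. The function $(1+x)^{-1/2}$ is convex and decreasing, so Jensen's inequality gives $W\ge\ell(1+M/\ell)^{-1/2}=\Omega$. Together with $T_0\le M\kappa$, this proves the upper bound on $\sup T_*$.

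For the lower bound, let $\lfloor M/2\rfloor$ eigenvalues equal $1$, and let the other $m=\lceil M/2\rceil$ equal $e^{-i\ell/m}$ for $1\le i\le m$. Then $T_0\ge M\kappa/3$. We check that $W=O(1+\Omega)$. Always $W\le\ell$, which suffices if $\ell\le1$ or $M\le4\ell$. Otherwise, every $\log s\in[0,\ell]$ is within distance $1$ of at least $m/(2\ell)$ of the points $i\ell/m$, $0\le i\le m$. Then $sR(s)\ge cM/\ell$, and $W=O(\ell^{3/2}/\sqrt M)=O(\Omega)$.

It follows that $1+\log\inf G\asymp1+\Omega$. Finally, $\Omega\to\infty$ if and only if $M/\ell^3\to0$.\qed

\begin{thebibliography}{99}
\bibitem{Widrow:76} B. Widrow, J. M. McCool, M. G. Larimore, and C. R. Johnson, ``Stationary and nonstationary learning characteristics of the LMS adaptive filter,'' {\em Proc. IEEE}, vol.~64, no.~8, 1976.
\bibitem{Feuer:85} A. Feuer and E. Weinstein, ``Convergence analysis of LMS filters with uncorrelated Gaussian data,'' {\em IEEE Trans. Acoust., Speech, Signal Process.}, vol.~33, no.~1, 1985.
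\bibitem{Bershad:14} N. J. Bershad, E. Eweda, and J. C. M. Bermudez, ``Stochastic analysis of the LMS and NLMS algorithms for cyclostationary white Gaussian inputs,'' {\em IEEE Trans. Signal Process.}, vol.~62, no.~9, 2014.
\bibitem{ST} N. Shlezinger and K. Todros, ``Performance analysis of LMS filters with non-Gaussian cyclostationary signals,'' arXiv:1708.00635, 2017.
\bibitem{Young:53} D. Young, ``On Richardson's method for solving linear systems with positive definite matrices,'' {\em J. Math. and Phys.}, vol.~32, 1953.
\bibitem{Agarwal:21} N. Agarwal, S. Goel, and C. Zhang, ``Acceleration via fractal learning rate schedules,'' in {\em Proc. ICML}, 2021, arXiv:2103.01338.
\bibitem{Altschuler:25} J. M. Altschuler and P. A. Parrilo, ``Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule,'' {\em J. ACM}, vol.~72, no.~2, 2025.
\bibitem{Ma:26} J. Ma and Y. Chen, ``A lower bound for stepsize-based acceleration of gradient descent,'' arXiv:2608.10418, 2026.
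\bibitem{Jung:26} M. Jung, H. Cho, and C. Yun, ``Stronger lower bounds for (non-)anytime acceleration of gradient descent,'' arXiv:2609.04032, 2026.
\bibitem{Bai:25} L. Bai, Y. Zeng, and B. Zhou, ``Generalization of silver stepsize schedule to stochastic optimization,'' arXiv:2511.21917, 2025.
\bibitem{Bai:26} L. Bai and B. Zhou, ``Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization,'' arXiv:2608.15035, 2026.
\bibitem{Kelner:22} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, ``Big-step-little-step: Efficient gradient methods for objectives with multiple scales,'' in {\em Proc. COLT}, 2022, arXiv:2111.03137.
\bibitem{Zou:21} D. Zou, J. Wu, V. Braverman, Q. Gu, and S. M. Kakade, ``Benign overfitting of constant-stepsize SGD for linear regression,'' in {\em Proc. COLT}, 2021.
\bibitem{Jain:18} P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, ``Accelerating stochastic gradient descent for least squares regression,'' in {\em Proc. COLT}, 2018, arXiv:1704.08227.
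\bibitem{Paquette:21} C. Paquette, K. Lee, F. Pedregosa, and E. Paquette, ``SGD in the large: Average-case analysis, asymptotics, and stepsize criticality,'' in {\em Proc. COLT}, 2021.
\bibitem{Chung:95} K. L. Chung and Z. Zhao, {\em From Brownian Motion to Schr\"odinger's Equation}. Springer, 1995.
\end{thebibliography}

\end{document}
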